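# The cost of adjusting for chance – Where linear time ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sundqvist, Chiquet and Rigaill adjusted the Rand index without bias under the multinomial model, and computed the resulting $MARI$ in time linear in the number $n$ of individuals. We ask which other indices can be adjusted in this way. We answer for all indices that average a score over tuples of individuals, and for any number of clusterings. The cost is governed by one integer, the width $w$, which is read off the expected value of the index under independence. The adjustment can always be computed in time $O(n^{\max(1,w)})$. Whenever $w\ge2$, it is at least as hard as counting the triangles of a graph with $n$ edges. Under the exponential time hypothesis, every index of large width requires an exponent of order at least $w/\log w$. Under the strong version of this hypothesis, the exponent $w$ is optimal for the class of indices of width $w$. The hypergeometric adjustment, in contrast, is always linear. Finally, we show that computing the unbiased estimator of the variance of the $MARI$ is equivalent, up to logarithmic factors, to counting 4-cycles.

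**Keywords:** Clustering · Adjustment for chance · Multinomial distribution · U-statistics · Fine-grained complexity

## 1 Introduction

An index of agreement between clusterings, such as the Rand index $RI$ (Rand, 1971), is usually adjusted by subtracting the value expected from independent clusterings. Hubert and Arabie (1985) compute this value under the hypergeometric model, and Morey and Agresti (1984) considered the multinomial model. Adjustment has since been extended to other indices (Romano et al., 2016) and other null models (Gates and Ahn, 2017; Lippitt et al., 2026).

Sundqvist, Chiquet and Rigaill (2020) study the $MRI$, the proportion of pairs that are grouped together by both clusterings. Under the multinomial model its chance value $\theta_0$ is an unknown parameter. They show that the hypergeometric formula is a biased estimator of $\theta_0$ when the clusterings are dependent, and they define the $MARI$ with an unbiased one. Their estimator is a sum over quadruples of individuals, yet they compute it in time $O(n)$ for any number of clusters.

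Removing the bias is thus free for the Rand index. Is it free for other indices? The question comes up as soon as one counts larger tuples, compares three clusterings, or estimates a variance. To our knowledge it has not been asked.

The closest earlier work is in counting complexity. Möbius inversion writes a sum over distinct individuals as a linear combination of homomorphism counts (Lovász, 1967; see Chen et al., 2025, for U-statistics). Such a combination is as hard as its hardest term with a nonzero coefficient (Chen and Mengel, 2016; Curticapean, Dell and Marx, 2017). This gives criteria for linear time (Bera et al., 2022; Focke et al., 2024), but one must still find out which coefficients cancel.

Explicit classifications exist for neighbouring problems. With two clusterings, our estimators are signed combinations of counts of edge-injective homomorphisms. Curticapean, Dell and Roth (2017) separate the polynomial and #W[1]-hard cases of such counts, one pattern at a time, over hereditary classes of uncoloured patterns. Aivasiliotis et al. (2025) prove a trichotomy for weighted sums over edge subsets, with lower bounds of the same type as in items 2 and 3 below. Neither result covers the arbitrary signed combinations that arise in adjustment for chance. Our main task is to control the cancellations in them.

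<center>§</center>

We attach to every index an integer $w$, its width (Definition 1). The $RI$ and the $MRI$ have width 1. Our contributions are as follows.

1. We compute the unbiased adjustment in time $O(n^{\max(1,w)})$ and space $O(n)$ (Theorem 1).
2. We show that for **every** index with $w\ge2$ the adjustment is at least as hard as counting triangles (Theorem 2). Under the triangle conjecture, linear time is therefore possible if and only if $w\le1$.
3. Under the exponential time hypothesis, we show that **every** index of large width requires time $n^{\Omega(w/\log w)}$ (Theorem 3).
4. Under the strong exponential time hypothesis, we show that the exponent in item 1 cannot be lowered for any $w\ge2$ (Theorem 4).
5. We show that the unbiased estimator of the variance of the $MARI$ is a linear-time quantity minus an explicit multiple of a weighted count of 4-cycles (Theorem 5).

## 2 Statistical Model

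### 2.1 Indices counting tuples – the chance term and its width

Let $C^1,\dots,C^m$ be $m\ge2$ clusterings of $n$ individuals. In the multinomial model, the label vectors $(C_i^1,\dots,C_i^m)$ are independent with a common distribution $\pi$. We allow any finitely supported $\pi$ on $\mathbb N^m$, so the number of clusters is not bounded. We write $\pi^r$ for the marginals, $(n)_d=n(n-1)\cdots(n-d+1)$, and
$$P_{r,j}=\sum_k(\pi^r_k)^j\qquad(1\le r\le m,\ j\ge2).$$
When $m=2$, the contingency table has entries $n_{k\ell}$ and margins $n_{k.}$ and $n_{.\ell}$, and likewise for $\pi$.

An *index* is the average, over all $d$-tuples of distinct individuals, of a rational score that depends only on the $m$ partitions induced on the tuple. Its *chance term* is its expectation when $\pi$ is replaced by $\pi^1\otimes\dots\otimes\pi^m$. As for the $MARI$, adjusting the index means subtracting an estimator of the chance term.

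A *pattern* is a finite set of points with $m$ equivalence relations. A class of the $r$-th relation with at least two points is called an *$r$-block*. The data form a pattern $G$ whose points are the individuals. A *homomorphism* between patterns is a map that preserves each relation. We write $\hom(H,G)$ and $\mathrm{inj}(H,G)$ for the numbers of homomorphisms and of injective homomorphisms from $H$ to $G$.

The *monomial* of a pattern $H$ is
$$M(H)=\prod_r\ \prod_{B\text{ an }r\text{-block of }H}P_{r,|B|}.$$
A *star pattern* is one in which every point lies in at most one block. It is determined up to isomorphism by its monomial and its number of points.

**Lemma 1.** *The chance terms are exactly the polynomials in the $P_{r,j}$ with rational coefficients. The polynomial representing a chance term is unique.*

*Proof.* By Möbius inversion on partitions, a score is a rational combination of indicators that the tuple defines a homomorphism from a pattern $H$ on $\{1,\dots,d\}$. For independent clusterings, such an indicator has expectation $M(H)$. Conversely, finitely many monomials can always be realised by star patterns on a common set of points.

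At a probability vector $p$ with $K$ distinct positive entries, the map $p\mapsto(\sum_kp_k^j)_{1\le j\le K}$ has an invertible Jacobian of Vandermonde type. Hence $(P_{r,j})_{r\le m,\,2\le j\le K}$ ranges over a set with nonempty interior, which gives uniqueness. ∎

**Definition 1.** Suppose that a monomial has $u_r$ factors from clustering $r$, counted with multiplicity. Its *width* is
$$\sum_ru_r-\max_ru_r .$$
The width of a chance term, and of the corresponding index, is the largest width of its monomials.

**Table 1.** Some indices and their widths.

| The index is the proportion of | Chance term | Width |
|---|---|---|
| pairs grouped by both clusterings ($MRI$) | $\theta_0=P_{1,2}P_{2,2}$ | $1$ |
| $j$-tuples grouped by both clusterings | $P_{1,j}P_{2,j}$ | $1$ |
| pairs grouped by all $m$ clusterings | $P_{1,2}\cdots P_{m,2}$ | $m-1$ |
| $d$-tuples partitioned identically by both clusterings | $\sum_\alpha e_\alpha(\pi^1)e_\alpha(\pi^2)$ | $\lfloor d/2\rfloor$ |

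In the last line, which is the $RI$ for $d=2$, $e_\alpha(p)$ is the probability that $d$ draws from $p$ induce the partition $\alpha$. To check the width, put $s=\lfloor d/2\rfloor$. No monomial has more than $s$ factors from one clustering. The coefficient of $P_{1,2}^sP_{2,2}^s$ is a sum of squares, to which each partition with $s$ pairs contributes 1.

### 2.2 The unbiased estimator of a chance term

From now on, $F=\sum_Mf_MM$ is a chance term, with all $f_M\neq0$. Let $D\ge1$ be the least integer such that each of these monomials $M$ has a star pattern $H_M$ on $D$ points. For $n\ge D$, define
$$\widehat F=\frac1{(n)_D}\sum_Mf_M\,\mathrm{inj}(H_M,G).$$
For $F=\theta_0$, this is the estimator used in the $MARI$. The next lemma is classical (Halmos, 1946).

**Lemma 2.** *$\widehat F$ is the only function of the contingency table that is unbiased for $F$ under every $\pi$. It has minimum variance among all unbiased estimators.*

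*Proof.* An injective map sends the blocks of $H_M$ to disjoint sets of individuals. These sets are independent, so the map is a homomorphism with probability $M$, whatever the dependence between the clusterings. Thus $\widehat F$ is unbiased. For any fixed finite sets of labels the table is complete and sufficient, which gives the other claims. ∎

A comparison index should not depend on how the individuals are numbered, so $\widehat F$ is the only possible unbiased adjustment.

Let $\sigma$ be a partition of the points of a pattern $H$. The *quotient* $H/\sigma$ has the parts of $\sigma$ as its points. Its relations are the equivalence relations generated by the images of those of $H$. Homomorphisms from $H/\sigma$ correspond to homomorphisms from $H$ that are constant on each part. Möbius inversion therefore gives
$$\mathrm{inj}(H,G)=\sum_\sigma\mu(\sigma)\hom(H/\sigma,G),\qquad \mu(\sigma)=\prod_{A\in\sigma}(-1)^{|A|-1}(|A|-1)!. \tag{1}$$
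Collecting isomorphic quotients, we obtain
$$\Phi(G):=\sum_Mf_M\,\mathrm{inj}(H_M,G)=\sum_J\gamma_J\hom(J,G),\qquad \gamma_J=\sum_Mf_M\sum_{\sigma:\,H_M/\sigma\cong J}\mu(\sigma). \tag{2}$$
Here $\Phi=(n)_D\widehat F$ if $n\ge D$, and $\Phi=0$ otherwise.

We say that $J$ *survives* if $\gamma_J\ne0$. All the $\mu(\sigma)$ in $\gamma_J$ have the sign $(-1)^{D-|J|}$, where $|J|$ is the number of points. Consequently,
$$J\text{ survives if it is a quotient of }H_M\text{ for exactly one monomial }M\text{ of }F. \tag{3}$$

### 2.3 Gluings and joins – preparing the lower bounds

The three lemmas of this section produce surviving patterns for any signs of the $f_M$.

A partition $\sigma$ of a star pattern $H$ is *transversal* if, in every part with at least two points, all the points lie in blocks and these blocks belong to pairwise different clusterings. We then call $H/\sigma$ a *gluing* of $H$. For any pattern $J$, let $b(i)$ be the number of blocks containing the point $i$, and put
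$$\omega(J)=\sum_{i\in J}\max\{1,b(i)\}.$$

**Lemma 3 (Recognising a gluing).** *Let $H$ be a star pattern. A partition $\sigma$ is transversal if and only if $\omega(H/\sigma)=|H|$. In that case $M(H/\sigma)=M(H)$.*

*Proof.* If a part $A$ lies in an $r$-block of $H/\sigma$, then $A$ contains a point of an $r$-block of $H$. Since $H$ is a star pattern, these points are different for different $r$. Hence $|A|\ge\max\{1,b(A)\}$. If $\omega(H/\sigma)=|H|$, equality holds for every part, so $\sigma$ is transversal.

Conversely, let $\sigma$ be transversal. For each $r$, the quotient map is injective on the union of the $r$-blocks. The blocks of $H/\sigma$ are thus the images of those of $H$, with the same sizes, and $|A|=\max\{1,b(A)\}$ for every part. ∎

**Lemma 4 (Gluings survive).** *For each monomial $M$ of $F$, every gluing $J$ of $H_M$ survives.*

*Proof.* By Lemma 3, $\omega(J)=D$ and $M(J)=M$. Suppose that $J$ is also a quotient of $H_N$. Since $|H_N|=D$, Lemma 3 gives $N=M(J)=M$. Now apply (3). ∎

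Gluings suffice for Theorems 2 and 4. They do not suffice for Theorem 3, because the gluings of the star pattern of $\theta_0^s$ are only unions of paths and cycles. We must also merge blocks of the same clustering, and then different monomials can have a common quotient. The next lemma chooses a monomial for which this does not happen.

A *join* identifies one point of a two-point 1-block with one point of another two-point 1-block. It turns a star pattern into a star pattern with one point fewer, and it replaces $P_{1,2}^2$ by $P_{1,3}$ in the monomial.

Give a 1-block weight 1 if it has two points, and weight 3 otherwise. Let $\mathrm{wt}(M)$ be the total weight of the 1-blocks of a pattern with monomial $M$. A join increases this weight by one. Let $v(M)$ be the number of factors of $M$ from the clusterings $2,\dots,m$.

**Lemma 5 (Gluings survive after joins).** *Let $M$ have the largest weight among the monomials of $F$ with $v(M)\ge v_0$, for some $v_0$. Let $H$ be obtained from $H_M$ by $e\ge0$ joins. Then every gluing $J$ of $H$ survives.*

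*Proof.* By Lemma 3,
$$\omega(J)=D-e,\qquad M(J)=M\cdot(P_{1,3}/P_{1,2}^2)^e. \tag{4}$$
Suppose that $J=H_N/\sigma$ for a monomial $N$ of $F$. The *sources* of an $r$-block $B$ of $J$ are the $r$-blocks of $H_N$ that are mapped into $B$. Their images cover $B$ and form a connected family, and different blocks have different sources. In particular $v(N)\ge v(M(J))=v(M)\ge v_0$. The choice of $M$ then gives
$$\mathrm{wt}(N)\le\mathrm{wt}(M)=\mathrm{wt}(M(J))-e. \tag{5}$$

Call a 1-block $B$ of $J$ *exceptional* if its weight exceeds the total weight of its sources. This is impossible if $B$ has two points, if one of its sources has three or more points, or if it has three or more sources. An exceptional block therefore has three points and exactly two sources, each with two points. The partition $\sigma$ performs a join on these sources, and the excess of weight is exactly one.

By (5) there are at least $e$ exceptional blocks. Perform $e$ of the corresponding joins on $H_N$. The result is a star pattern on $D-e$ points, with monomial $N\cdot(P_{1,3}/P_{1,2}^2)^e$, and $J$ is still a quotient of it. Since $\omega(J)=D-e$, Lemma 3 shows that this monomial equals $M(J)$. By (4), $N=M$, and (3) applies. ∎

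## 3 Computation from the sparse contingency table

We use the word RAM model with words of $O(\log n)$ bits. The chance term $F$ and the number $m$ are fixed, and constants may depend on them. The input consists of the label vectors, with labels in $\{1,\dots,n\}$. All the integers that occur are of size $n^{O(1)}$.

As in Sundqvist et al. (2020), radix sort lists the nonzero cells of a contingency table in time $O(n)$. It also renames in linear time any labels given as tuples of such integers.

**Theorem 1.** *If $F$ has width $w$, then $\widehat F$ can be computed in time $O(n^{\max(1,w)})$ and space $O(n)$.*

*Proof.* By (2), it suffices to compute $\hom(J,G)$ for a quotient $J$ of some $H_M$. Renumber the clusterings so that the first has the most factors in $M$. Then $J$ has at most $w$ blocks from the other clusterings. If it has none, $\hom(J,G)$ is a product of power sums of the cluster sizes of $C^1$.

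Otherwise, single out one of these blocks, say the $r$-block $B$. Loop over the at most $n^{w-1}$ ways of assigning a label to each remaining block of the clusterings $2,\dots,m$. For a given assignment, call an individual *eligible* for a point $i$ if it carries the labels assigned to the blocks containing $i$. Let $\nu_i(k)$ be the number of eligible individuals with label $k$ in $C^1$. Let $\nu_i(k,\ell)$ be the number of those that also have label $\ell$ in $C^r$.

Let $A$ run over the classes of the first relation of $J$, singletons included. The number of homomorphisms that respect the assignment is
$$\prod_{A\cap B=\emptyset}\Big(\sum_k\prod_{i\in A}\nu_i(k)\Big)\ \times\ \sum_\ell\prod_{A\cap B\ne\emptyset}\Big(\sum_k\prod_{i\in A\setminus B}\nu_i(k)\prod_{i\in A\cap B}\nu_i(k,\ell)\Big).$$
A term of the last inner sum vanishes unless $(k,\ell)$ is a nonzero cell of the table of $C^1$ and $C^r$. One pass over these cells gives the inner sums for all $\ell$. Each assignment thus takes time and space $O(n)$. ∎

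*Remark.* For $F=P_{1,a}P_{2,b}$, inclusion–exclusion over the individuals shared by the two tuples gives the closed form
$$(n)_{a+b}\widehat F=\sum_k(n_{k.})_a\sum_\ell(n_{.\ell})_b+\sum_{t=1}^{\min(a,b)}(-1)^t(a)_t(b)_t\sum_{k,\ell}\binom{n_{k\ell}}t(n_{k.}-t)_{a-t}(n_{.\ell}-t)_{b-t}.$$
The case $a=b=2$ is the adjustment of the $MARI$.

**Corollary 1.** *The hypergeometric expectation of any index can be computed in time $O(n)$.*

*Proof.* An index is a linear combination of terms $\mathrm{inj}(H,G)/(n)_d$. Permute each clustering independently and uniformly. Such a term then has expectation $\prod_r\big[\mathrm{inj}(H^r,G)/(n)_d\big]$, where $H^r$ keeps only the $r$-blocks of $H$. Each factor is the estimator of a monomial of width 0, so Theorem 1 applies. ∎

## 4 Lower bounds

### 4.1 What a surviving pattern can count

The two lemmas of this section adapt standard arguments (Lovász, 1967; Curticapean, Dell and Marx, 2017). We prove them because our reductions must produce clusterings and preserve linear size.

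**Lemma 6.** *Suppose that $J$ survives and that $G$ has $n$ points. Then $\hom(J,G)$ can be computed in time $O(n)$, plus $O(1)$ evaluations of $\widehat F$ on $O(n)$ individuals.*

*Proof.* We first show that the functions $\hom(I,\cdot)$ of non-isomorphic patterns $I$ are linearly independent. Suppose that $\sum_Ia_I\hom(I,X)=0$ for all $X$, with a finite nonempty set of nonzero $a_I$. By inclusion–exclusion over the subsets of $X$, the same relation holds for the numbers of surjective homomorphisms.

Take for $X$ a pattern with $a_X\ne0$ that has the most points and, among those, the fewest related pairs in total. A surjective homomorphism $I\to X$ with $a_I\neq0$ is a bijection. It maps related pairs injectively to related pairs, so it is an isomorphism. The relation becomes $a_X|\mathrm{Aut}(X)|=0$, a contradiction.

There are therefore fixed patterns $X_1,\dots,X_t$ for which the matrix $(\hom(I,X_s))_{I,s}$, with $I$ ranging over the surviving patterns, is invertible. Let $G\times X_s$ be the pattern in which two pairs are related when both of their coordinates are. It has $O(n)$ points, and
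$$\Phi(G\times X_s)=\sum_I\gamma_I\hom(I,G)\hom(I,X_s).$$
Solving this system gives $\gamma_J\hom(J,G)$. ∎

A *$J$-system* has one variable $x_B$ for each block $B$ of $J$. For each point $i$, it has a list $R_i$ of distinct allowed values of the tuple $(x_B)_{B\ni i}$. A *solution* is an assignment allowed by every list. The system has *size at most $n$* if the lists contain at most $n$ tuples in total and the values have $O(\log n)$ bits.

**Lemma 7.** *Suppose that $J$ survives. The solutions of a $J$-system of size at most $n$ can be counted in time $O(n)$, plus $O(1)$ evaluations of $\widehat F$ on $O(n)$ individuals.*

*Proof.* Create an individual $(i,x)$ for each point $i$ and each $x\in R_i$. If $i$ lies in an $r$-block $B$, give this individual the label $(B,x_B)$ in $C^r$. Otherwise make it a singleton of $C^r$. This defines a pattern $G$, and $\tau(i,x)=i$ is a homomorphism from $G$ to $J$. Solutions correspond bijectively to the homomorphisms $\phi:J\to G$ with $\tau\circ\phi=\mathrm{id}$.

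The sum
$$\sum_{A\subseteq J}(-1)^{|J|-|A|}\hom\big(J,\tau^{-1}(A)\big)$$
counts the $\phi$ for which $\tau\circ\phi$ is surjective, that is, an automorphism of $J$. It therefore equals $|\mathrm{Aut}(J)|$ times the number of solutions. Lemma 6 computes each term. ∎

In the systems below, we only specify the ranges of the variables and the lists at points shared by several blocks. Unused variables have range $\{0\}$. A point in a single block lists the whole range of its variable, and a point in no block lists the empty tuple.

### 4.2 The limit of linear time

The *triangle conjecture* states that, for some $\delta>0$, a triangle in a graph with $n$ edges cannot be detected in time $O(n^{1+\delta})$ (Abboud and Vassilevska Williams, 2014).

**Theorem 2.** *Let $F$ have width at least 2. The triangles of a graph with $n$ edges can be counted in time $O(n)$, plus $O(1)$ evaluations of $\widehat F$ on $O(n)$ individuals.*

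*Proof.* A monomial $M$ of width at least 2 either involves three clusterings, or has at least two factors from each of two clusterings. Hence $H_M$ has distinct blocks $B_1,\dots,B_t$, with $t=3$ or $4$, such that cyclically consecutive blocks belong to different clusterings. Identify a point of each block with a point of the next, using two different points in each block. The result $J$ is a gluing, so it survives by Lemma 4.

Let the variables of these blocks range over the non-isolated vertices of the graph. At three of the shared points, list the ordered pairs of adjacent vertices. If $t=4$, list the pairs of equal vertices at the fourth. This system has size $O(n)$ and six solutions per triangle. Lemma 7 concludes the proof. ∎

**Corollary 2.** *Under the triangle conjecture, $\widehat F$ can be computed in linear time if and only if $F$ has width at most 1.*

By Table 1, under this conjecture, the Rand index on $d$-tuples has a linear-time unbiased adjustment exactly when $d\le3$. The $MRI$ of $m$ clusterings has one exactly when $m=2$.

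### 4.3 Every index of large width is expensive

The *exponential time hypothesis* (ETH) states that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$ (Impagliazzo and Paturi, 2001).

Let $\Gamma$ be a fixed graph, and let a host graph have $N$ vertices, each coloured by a vertex of $\Gamma$. A *colourful copy* of $\Gamma$ is a choice of one vertex of each colour such that colours adjacent in $\Gamma$ receive adjacent vertices. We use the following theorem of Marx (2010), in the form given by Curticapean, Döring, Neuen and Wang (2025).

> Under ETH, there are a constant $\alpha>0$ and, for every large $s$, a graph $\Gamma_s$ with $s$ vertices and maximum degree at most 3, such that the existence of a colourful copy of $\Gamma_s$ cannot be decided in time $O(N^{\alpha s/\log s})$.

**Theorem 3.** *Under ETH, there are constants $c>0$ and $w_0$, independent of $m$, with the following property. For every chance term $F$ of width $w\ge w_0$, $\widehat F$ cannot be computed in time $O(n^{cw/\log w})$.*

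*Proof.* Put $s=\lfloor w/14\rfloor$ and $\Gamma=\Gamma_s$. This graph has at most $3s/2$ edges. We discard its isolated vertices, since they only require a colour to be present in the host.

Take a monomial $M_0$ of $F$ of width $w$. Renumber the clusterings so that the first has the most factors in $M_0$, say $u$. Then $v(M_0)=w$.

*Case $u\ge3s$.* Choose $M$ as in Lemma 5, with $v_0=w$. Suppose that $H_M$ has $a$ two-point 1-blocks and $b$ larger 1-blocks. Then
$$a+3b=\mathrm{wt}(M)\ge\mathrm{wt}(M_0)\ge3s,$$
so $b+\lfloor a/2\rfloor\ge s$. After $\lfloor a/2\rfloor$ joins, there are at least $s$ 1-blocks with three or more points. There are also at least $w\ge3s/2$ blocks of the other clusterings.

Assign distinct blocks of the first kind to the vertices of $\Gamma$, and distinct blocks of the second kind to its edges. For each incidence between a vertex and an edge, identify an unused point of one block with an unused point of the other. The resulting gluing survives by Lemma 5.

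Let the variable of a vertex range over the host vertices of that colour. Let the variable of an edge range over the host edges between its two colours. At each shared point, list the incident vertex–edge pairs. This system has size $O(N^2)$, and its solutions are the colourful copies of $\Gamma$.

*Case $u<3s$.* We greedily assign distinct blocks of $H_{M_0}$ to the edges of $\Gamma$, so that adjacent edges receive blocks of different clusterings. An edge has at most four adjacent edges, which exclude at most $4u<12s$ blocks. Fewer than $3s/2$ blocks are already used. As there are at least $w\ge14s$ blocks, a choice is always available.

For each vertex of $\Gamma$, take one unused point from the block of each incident edge, and identify these points. The resulting gluing survives by Lemma 4.

Let the variables of the edges range as before. At the point of a vertex, list the tuples of host edges that have the same endpoint of that colour. This system has size $O(N^4)$, and its solutions are again the colourful copies of $\Gamma$.

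In both cases, Lemma 7 turns an algorithm for $\widehat F$ with time $O(n^\beta)$, $\beta\ge1$, into an algorithm for colourful copies with time $O(N^{4\beta})$. Hence $4\beta>\alpha s/\log s$, which proves the theorem. ∎

### 4.4 The exponent $w$ is optimal

The *strong exponential time hypothesis* (SETH) states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$. The next reduction uses the split-and-list method (Williams, 2005). It is similar to the clique embeddings of Fan et al. (2023).

**Theorem 4.** *Assume SETH. For every $w\ge2$ and $\varepsilon\in(0,1)$, there is a monomial $F$ of width $w$, involving two clusterings, such that $\widehat F$ cannot be computed in time $O(n^{w-\varepsilon})$.*

*Proof.* Let $\delta=\varepsilon/(2w)$, and take the corresponding $q$ from SETH. Choose an integer $t\ge q$ such that
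$$(w-\varepsilon)\,\frac{t+q}{wt}<1-\delta. \tag{6}$$
Put $u=\binom{wt}q$ and $F=P_{1,w}^{\,u}\,P_{2,u}^{\,w}$. Since $u\ge w$, this monomial has width $w$. Let $J$ be a $u\times w$ array of points, with its rows as 1-blocks and its columns as 2-blocks. It is a gluing of the star pattern of $F$, so it survives.

Given a $q$-SAT formula, split its variables into $wt$ groups of size at most $\lceil N/(wt)\rceil$. Distribute the groups among the columns, $t$ to each. Index the rows by the sets of $q$ groups.

The variable of a column ranges over the truth assignments of its groups. The variable of a row ranges over the assignments of its groups that satisfy every clause contained in them. At each point of the array, list the pairs of assignments that agree on their common groups.

The columns determine a full assignment, and this assignment determines the rows. Every clause is checked in some row. The solutions are therefore exactly the satisfying assignments.

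Each list involves at most $t+q$ groups. The system thus has size at most $n=O(2^{(t+q)N/(wt)})$, and it is built in time $nN^{O(1)}$. By Lemma 7 and (6), an algorithm for $\widehat F$ with time $O(n^{w-\varepsilon})$ would solve $q$-SAT in time $O(2^{(1-\delta)N})$. ∎

## 5 The variance of the $MARI$

We now take $m=2$ and write $\theta=\sum_{k,\ell}\pi_{k\ell}^2$. The $MARI$ is $MRI-\widehat\theta_0$, and its expectation is $\theta-\theta_0$.

### 5.1 Patterns without cycles

The *block graph* of a pattern has the blocks as its vertices. A 1-block and a 2-block are adjacent when they intersect.

**Lemma 8.** *If the block graph of $J$ is a forest, then $\hom(J,G)$ can be computed in time $O(n)$.*

*Proof.* The count is a sum, over the labels of the blocks, of a product with one factor per point. This factor is $n_{k\ell}$, $n_{k.}$, $n_{.\ell}$ or $n$, according to the blocks that contain the point. Summing out the label of a leaf takes one pass over the nonzero cells, and leaves a function of the label of its neighbour. We repeat this until only isolated blocks remain, and then sum out their labels. ∎

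### 5.2 The unbiased estimator of the variance

Define
$$Z=\sum_{k,k',\ell,\ell'}n_{k\ell}\,n_{k'\ell}\,n_{k'\ell'}\,n_{k\ell'}.$$

**Theorem 5.** *For $n\ge8$, exactly one function $\widehat V$ of the contingency table is unbiased for the variance of the $MARI$ under every $\pi$. It has the form*
$$\widehat V=\Lambda-\frac{16}{(n)_8}\,Z, \tag{7}$$
*where $\Lambda$ can be computed in time $O(n)$. Moreover:*

1. *$\widehat V$ can be computed in time $O(n^{3/2})$ and space $O(n)$.*
2. *The 4-cycles of a simple graph with $e\ge4$ edges can be counted in time $O(e)$, plus one evaluation of $\widehat V$ on $2e$ individuals.*
3. *Conversely, computing $\widehat V$ reduces to counting the 4-cycles of $O(\log^4n)$ simple graphs, each with $O(n)$ edges and built in time $O(n)$.*

*Proof.* Consider the following three patterns.

| Parameter | Points | 1-blocks | 2-blocks |
|---|---|---|---|
| $\theta^2$ | 4 | $\{1,2\},\{3,4\}$ | $\{1,2\},\{3,4\}$ |
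| $\theta\theta_0$ | 6 | $\{1,2\},\{3,4\}$ | $\{1,2\},\{5,6\}$ |
| $\theta_0^2$ | 8 | $\{1,2\},\{3,4\}$ | $\{5,6\},\{7,8\}$ |

For each of them, $\mathrm{inj}(H,G)/(n)_{|H|}$ is an unbiased estimator of the parameter, which we denote with a hat. Hence
$$\widehat V=MARI^2-\widehat{\theta^2}+2\,\widehat{\theta\theta_0}-\widehat{\theta_0^2}$$
is unbiased for the variance. It is unique by completeness.

Expand the last three terms by (1). Each pattern has two 1-blocks and two 2-blocks. The block graph of a quotient therefore has a cycle only if no block collapses or merges with another, and each 1-block meets both 2-blocks.

This is impossible for the first two patterns. There the image of $\{1,2\}$ is both a 1-block and a 2-block, so it misses the other 2-block.

For the third pattern, it happens exactly when $\sigma$ matches $\{1,2,3,4\}$ with $\{5,6,7,8\}$ and sends 1 and 2 to different 2-blocks. There are $4\cdot2\cdot2=16$ such matchings. Each has $\mu(\sigma)=1$ and $\hom(H/\sigma,G)=Z$. Lemma 8 handles all the other quotients, and Theorem 1 handles the $MARI$. This proves (7).

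For claim 1 we split by degree, in the manner of Chiba and Nishizeki (1985). Fix a row $k$ and put $y_{k'}=\sum_\ell n_{k\ell}n_{k'\ell}$. The terms of $Z$ that involve row $k$ add up to $y_k^2+2\sum_{k'\ne k}y_{k'}^2$. They are obtained by scanning the nonzero cells of the columns that meet row $k$, after which the row can be deleted. Columns can be processed in the same way.

First process the $O(\sqrt n)$ rows and columns with more than $\sqrt n$ nonzero cells, in time $O(n)$ each. Then process the remaining rows, in time $O(\sqrt n)$ per nonzero cell. The total time is $O(n^{3/2})$.

For claim 2, take the adjacency matrix of the graph as the contingency table, so that $n=2e$. Then $Z$ counts the closed walks of length four. If the graph has $c_4$ cycles of length four, this gives $Z=8c_4+2\sum_kn_{k.}^2-n$.

For claim 3, write the table in binary as $\sum_a2^aT_a$, with $O(\log n)$ zero–one matrices $T_a$. Then $Z$ is a weighted sum of the traces $\mathrm{tr}(T_aT_b^\top T_cT_d^\top)$. For each trace, form a graph with four cyclically arranged layers, connected by the four matrices. The trace counts the 4-cycles that use one edge from each matrix. Inclusion–exclusion over the four sets of edges expresses it through 16 ordinary counts of 4-cycles. ∎

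Dudek and Gawrychowski (2019) proved a similar equivalence for the quartet distance between trees, including a reduction from multigraphs to simple graphs.

*Remark.* The difficulty lies in the exact value. Since $0\le Z\le n^4$, the linear-time statistic $\Lambda$ estimates the variance with a nonnegative bias of order at most $n^{-4}$, uniformly in $\pi$.

*Remark.* For parameters other than chance terms, hard terms can cancel completely. Let
$$\psi_1=\sum\pi_{k\ell}\pi_{k'\ell}\pi_{k'\ell'}\,\pi_{.\ell'}\,\pi_{k.}^2,\qquad \psi_2=\sum\pi_{k\ell}\pi_{k'\ell}\pi_{k'\ell'}\,\pi_{.\ell'}\,\pi_{k.}\pi_{k'.},$$
with sums over $k,k',\ell,\ell'$. Each corresponds to a pattern with six points, one per factor. A cycle appears only when the point $\pi_{.\ell'}$ is identified with a point $\pi_{k.}$ and no blocks merge. Let $Z'$ be the sum $Z$ with an extra factor $n_{k.}$ in each term. The quotients with a cycle contribute $4Z-2Z'$ to (1) for $\psi_1$, and $2Z-Z'$ for $\psi_2$.

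By the argument of Lemma 6, the unbiased estimators of $\psi_1$ and $\psi_2$ are each at least as hard as counting 4-cycles. By Lemma 8, that of $\psi_1-2\psi_2$ takes linear time. A criterion that examines one monomial at a time, as in Corollary 2, thus depends on the structure established in Section 2.3.

## 6 Conclusion

The $MARI$ can be computed in linear time because its chance term has width one. For other indices the picture is as follows.

- Every index of width at most one has a linear-time unbiased adjustment. This includes the proportion of $j$-tuples grouped by both of two clusterings, for every $j$.
- Every other unbiased adjustment is at least as hard as counting triangles. The best exponent lies between $cw/\log w$, under ETH and for large $w$, and $w$. Under SETH, the upper bound cannot be improved in terms of the width alone.
- The hypergeometric adjustment is linear for every index, so the two models can differ greatly in cost. The difference already appears for the $MRI$ of three clusterings.
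- The lower bounds concern exact computation from the contingency table with an unbounded number of clusters. They do not exclude fast approximations, or unbiased estimators that are randomised or depend on the order of the individuals.
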